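# The Critical Dwell Time for Controlling Unknown Linear Dynamical Systems with Change Points Is $2n+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a linear system whose unknown dynamics change abruptly has to learn each new model and act on it before the next change arrives. Existing guarantees require changes to be rare relative to the size of the uncertainty, or assume that stability is provided by other means. In this work, we determine how much time is needed between changes. For $n$ states and any number of inputs, $2n+1$ steps suffice to stabilize every compact family of controllable systems, however large, with both the models and the change points unknown. When the input matrices have full column rank, the controller is deterministic, achieves any prescribed decay rate, and has finite gain from arbitrary disturbances. In contrast, $2n$ steps do not suffice: for suitable families, every controller diverges exponentially, even if it is randomized and is told the change points. We further show that, for full column rank, the same $2n+1$ steps allow optimal linear quadratic regret up to logarithmic factors, without a given stabilizing controller or knowledge of the number of changes.

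## 1 Introduction

A main reason for detecting change points in a dynamical system is to keep the system under control. Xin, Chiu and Sundaram [1] give this motivation for their online detector, which has finite sample guarantees when the change points are sufficiently separated. Their analysis uses an open-loop Gaussian input and assumes that the state has bounded second moments. In closed loop, that boundedness has to be established, since a change can make the current controller destabilizing. This raises a basic question: how often can the dynamics of an unknown linear system change before it becomes impossible to control?

Many sufficient conditions are known. Adaptive and supervisory controllers tolerate jumps that are infrequent enough [2, 3], and online learning methods give related guarantees [4, 5]. The data-driven controller of Rotulo, De Persis and Tesi [6] stabilizes an unknown noise-free switched system with $n$ states and $p$ inputs. It requires the time between changes, called the dwell time, to exceed both $2((p+1)n+p)-1$ and a quantity that grows with the norms of the modes. The method of [7] handles noise, using prior data from each mode and an average dwell time condition. In these results, the admissible frequency of changes depends on the systems involved, and no matching impossibility result is given.

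Fast variation can be handled in continuous time when the modes are known [8] or the uncertainty has a special structure [9]. In discrete time, within Guo's program on the limits of feedback [10], Xue and Guo [11] characterize stabilizability for hidden Markov jumps among finitely many known modes. To our knowledge, the minimal dwell time for unknown modes has not been determined.

For performance, the closest work is by Luo, Gupta and Kolar [12]. They obtain linear quadratic regret $\tilde O(\sqrt{ST})$ with $S$ changes in $T$ steps, and $\tilde O(V^{2/5}T^{3/5})$ with total variation $V$. However, their learner is handed a sequence of gains that stabilizes the unknown time-varying system.

Our contributions are the following.

- We show that dwell time $2n+1$ suffices for every compact family of controllable systems. This number does not depend on the size of the jumps, the degree of instability, or the controllability margin.
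- We show that dwell time $2n$ does not suffice. The obstruction is present in every single-input family of positive volume, once that family is scaled up. It applies to all controllers, including discontinuous, high-gain and randomized ones.
- We remove the stabilizing gains from the result of [12] for controllable families. For single-input systems, this gives a sharp transition: the minimax regret can be exponential in $T$ at dwell time $2n$, and is $\tilde O(\sqrt{(S+1)T})$ at dwell time $2n+1$.

We build on several earlier ideas. Van Waarde [13] showed that $n+p$ inputs chosen online identify a controllable system, and Lemma 1 is a robust version of that result for all sliding windows at once. Preserving excitation by a small perturbation proportional to the state appears in [6]. Testing for changes by random exploration at several scales comes from [14, 12], and [12] also falls back on a stabilizing mode when the state is large.

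## 2 Mathematical Notation and Terminology

We write $'$ for the transpose, $\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The stacked column vector of $x$ and $u$ is $(x,u)$. Time intervals $[s,t)$ consist of integers and have length $t-s$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the dimensions and on the fixed data of the statement at hand, and never on time, the trajectory, or the horizon. The same convention applies to $O(\cdot)$, and $\tilde O(\cdot)$ also hides powers of $\log T$.

## 3 Problem formulation and algorithms

We study the system

$$x_{k+1}=A_kx_k+B_ku_k+w_k=\Theta_kz_k+w_k, \tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$ and disturbance $w_k$. Here $\Theta_k=[A_k\ B_k]$ is unknown, and $z_k=(x_k,u_k)\in\mathbb R^d$ with $d=n+p$. A *controller* chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and, if it is randomized, of an independent random seed.

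A time $k\ge1$ is a *change point* if $\Theta_k\ne\Theta_{k-1}$. The sequence has *dwell time* $N$ if consecutive change points are at least $N$ apart.

Let $\mathcal C_\nu(\Theta)=[A^{\nu-1}B\ \cdots\ AB\ \ B]$. For $L\ge1$, $\gamma\in(0,1]$ and $1\le\nu\le n$, define

$$\mathcal K=\mathcal K(L,\gamma,\nu)=\{\Theta:\ \|\Theta\|\le L,\ \ \mathcal C_\nu(\Theta)\mathcal C_\nu(\Theta)'\succeq\gamma^2I_n\}.$$

The set $\mathcal K^+=\mathcal K(2L,\gamma/2,\nu)$ contains all matrices within some distance $\epsilon_0>0$ of $\mathcal K$. From now on we put

$$N=n+p+\nu .$$

Every compact family of controllable pairs lies in some $\mathcal K(L,\gamma,n)$. If all its input matrices have rank $p$, we can take $\nu=n-p+1$, because the rank of $\mathcal C_j$ increases with $j$ until it reaches $n$. In that case $N=2n+1$.

**Definition 1 (Quiet Interval).** An interval $[s,s+N)$ is *$\vartheta$-quiet* if $\Theta_s\in\mathcal K$ and $\|\Theta_k-\Theta_s\|\le\vartheta$ for all $k$ in it.

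The controller will use a quiet interval to identify the system in $d$ steps and then bring the state close to zero in $\nu$ steps. It does not know where the interval begins, so every window of $d$ samples must be informative. The following rule achieves this with an arbitrarily small perturbation of the input.

**Excitation rule.** Let $\mathcal E$ consist of the $pd+1$ points $p^{-1/2}(t,t^2,\dots,t^p)'$ with $t=i/(pd+1)$, $i=1,\dots,pd+1$. Suppose that the rule has been in use since time $t_0$, and that a nominal input $v$ and an amplitude $a>0$ are given at time $k$. For each $s$ with $\max(t_0,k-d+1)\le s\le k$, let

$$f_s(e)=\operatorname{dist}\big((x_k,v+ae),\ \operatorname{span}\{z_s,\dots,z_{k-1}\}\big),$$

and mark the $p$ points of $\mathcal E$ where $f_s$ is smallest, breaking ties by index. At most $pd$ points are marked. The rule applies $u_k=v+ae^*$, where $e^*$ is the first unmarked point.

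Any $p+1$ points of $\mathcal E$ are affinely independent. Hence each vector in the unit ball is an affine combination of them, with coefficients of total absolute value at most $1/\kappa$ for some $\kappa=\kappa(n,p)\in(0,1]$. Each $f_s$ is the norm of an affine map. Using $e^*$ and the $p$ points marked for $s$, we get

$$f_s(e^*)\ge\kappa\max_{\|e\|\le1}f_s(e)\quad\text{for all the above }s. \tag{2}$$

The model estimate at time $k$ is

$$\hat\Theta_k=[x_{k-d+1}\ \cdots\ x_k]\,[z_{k-d}\ \cdots\ z_{k-1}]^{-1}. \tag{3}$$

We call it *valid* if $k\ge t_0+d$, the inverse exists, and $\hat\Theta_k\in\mathcal K^+$.

A *plan* is a list $\mathbf v=(v_1,\dots,v_j)$ of $j\le\nu$ future inputs. Its predicted endpoint is $\Phi(\Theta,x,\mathbf v)=A^jx+\sum_{i=1}^jA^{j-i}Bv_i$. The controller repeats the following block.

---

**Algorithm 1** One Block of Stabilization

**Input** $L,\gamma,\nu$, block length $H\ge N$, parameters $a,\tau\in(0,1]$, starting time $t_0$

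Set $r=\|x_{t_0}\|$ and start with an empty plan. For $k=t_0,\dots,t_0+H-1$:

1. If $\|x_k\|\le\nu\tau r$, apply zero input for the rest of the block and skip the steps below.
2. If $\hat\Theta_k$ is not valid, empty the plan and set $v=0$.
3. If $\hat\Theta_k$ is valid, let $j$ be the length of the plan $\mathbf v$. If $j=0$ or $\|\Phi(\hat\Theta_k,x_k,\mathbf v)\|>(\nu-j)\tau r$, replace the plan by $-\mathcal C_\nu(\hat\Theta_k)^\dagger\hat A_k^\nu x_k$, which has length $\nu$ and predicted endpoint zero. Then remove the first entry of the plan and call it $v$.
4. Apply the excitation rule with nominal input $v$ and amplitude $ar$.

---

We also study performance over a horizon $T\ge2$. Fix $Q,R\succ0$. Let $P(\Theta)$ be the stabilizing solution of the Riccati equation, and let $K(\Theta)=-(R+B'PB)^{-1}B'PA$. Both are analytic on the set of controllable pairs [15], so they are bounded and Lipschitz on $\mathcal K^+$. For i.i.d. $w_k\sim\mathcal N(0,I_n)$, the regret is defined as in [12]:

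$$\mathcal R_T=\mathbf E\sum_{k=0}^{T-1}\big(x_k'Qx_k+u_k'Ru_k-\operatorname{tr}P(\Theta_k)\big).$$

Our second algorithm combines Algorithm 1 with a change detector. To *recover* means to run blocks of Algorithm 1, possibly none, until a block boundary at which $\|x_k\|\le\rho_0$.

---

**Algorithm 2** Linear Quadratic Control with Change Detection

**Input** Horizon $T$, any $\Theta^\circ\in\mathcal K$, thresholds $\rho_0\le\rho$, the parameters of Algorithm 1

Set $\bar\Theta=\Theta^\circ$ and $m=1$. Repeat until time $T$:

1. If $\|x_k\|>\rho$ (an *emergency*), recover.
2. Let $\eta=\sqrt{m/T}$. Draw at most one *level*, where each integer $j\ge0$ with $4^{-j}\ge\eta$ has probability $\eta4^{-j}/2$.
3. If no level is drawn, apply $u_k=K(\bar\Theta)x_k$ (an *ordinary step*).
4. If level $j$ is drawn, *probe*: use the excitation rule for $d$ steps with $v=0$ and amplitude $2^j\rho$. Let $\tilde\Theta$ be the resulting estimate (3) if it is valid, and $\Theta^\circ$ otherwise. If $\|\tilde\Theta-\bar\Theta\|>4\cdot2^{-j}$, raise an *alarm*, set $\bar\Theta=\tilde\Theta$, and increase $m$ by one. In either case, recover.

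---

## 4 Analysis of Algorithms 1 and 2 and of the Limits of Feedback

Section 4.1 contains the lemmas, and Section 4.2 contains the main results. Two standard arguments are deferred to the appendix. The guarantees for our algorithms use the following assumption.

**Assumption 1.** We have $\|\Theta_k\|\le L$ for all $k$, and every interval of length $H$ contains a $\vartheta$-quiet interval.

A sequence in $\mathcal K$ with dwell time $N$ satisfies Assumption 1 with $H=2N-1$ and $\vartheta=0$.

An *average* dwell time $\bar N>N-1$ is also enough. This means that, for some $N_0$, every interval of length $t$ has at most $N_0+t/\bar N$ change points. If such an interval contains no quiet interval, then $t\le(N-1)(N_0+1+t/\bar N)$, which bounds $t$.

### 4.1 Intermediate results

The first lemma shows that the excitation rule identifies the system on any window without a change.

**Lemma 1.** *For all $M\ge1$ and $a\in(0,1]$ there is $\zeta\in(0,1]$ with the following property. Suppose that on $[s,s+d)$, with $s\ge t_0$, the inputs follow the excitation rule with amplitude $a$ and arbitrary nominal inputs. Suppose also that on this interval $\|z_k\|\le M$ and $\|x_{k+1}-\Theta z_k\|\le\omega\le\zeta^2$, for a fixed $\Theta\in\mathcal K$. Then $\hat\Theta_{s+d}$ is valid and $\|\hat\Theta_{s+d}-\Theta\|\le\omega/\zeta$.*

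**Proof.** Let $Z_m=[z_s\ \cdots\ z_{s+m-1}]$. We find constants $1=\zeta_0\ge\zeta_1\ge\dots\ge\zeta_d>0$ such that, if $\omega\le\zeta_d$, then $\|Z_mg\|\ge\zeta_m\|g\|$ for all $g$. The case $m=0$ is vacuous.

Assume the claim for some $m<d$, and let $k=s+m$. Write $|y|_*$ for the distance from $y$ to the range of $Z_m$, which is a seminorm. Put $D=|z_k|_*$ and $\beta=D/(\kappa a)$. By (2), $|(x_k,v+ae)|_*\le D/\kappa$ whenever $\|e\|\le1$. Comparing $e$ with $-e$ gives $|(0,u)|_*\le\beta\|u\|$ for all $u$. Therefore

$$|(x_i,0)|_*\le|z_i|_*+\beta M\le(M+1)\beta,\qquad s\le i\le k.$$

Any $y\in\mathbb R^d$ can be written as $Z_mg+y^\perp$, with $\|g\|\le\|y\|/\zeta_m$ and $\|y^\perp\|=|y|_*$. The columns of $\Theta Z_m$ are within $\omega$ of $x_{s+1},\dots,x_k$. Hence

$$|(\Theta y,0)|_*\le L|y|_*+C(\beta+\omega)\|y\|/\zeta_m .$$

Iterating from $y=(0,u)$ gives $|(A^iBu,0)|_*\le C(\beta+\omega)\|u\|/\zeta_m$ for $i<\nu$. Since $\Theta\in\mathcal K$, every unit vector in $\mathbb R^d$ is a sum of $\nu+1$ vectors of the form $(0,u)$ or $(A^iBu,0)$, each with $\|u\|\le1/\gamma$. Taking a unit vector orthogonal to the range of $Z_m$, we obtain

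$$1\le C_0(\beta+\omega)/\zeta_m$$

for a constant $C_0\ge1$. If $\omega\le\zeta_m/(2C_0)$, this gives $D\ge\kappa a\zeta_m/(2C_0)$.

Now $\|Z_mg+tz_k\|\le1$ implies $|t|\le1/D$ and $\|g\|\le(1+M/D)/\zeta_m\le2M/(D\zeta_m)$. So the claim holds for $m+1$ with $\zeta_{m+1}=\kappa a\zeta_m^2/(6C_0M)$. This choice also ensures $\zeta_d\le\zeta_m/(2C_0)$, as required.

Finally, (3) gives $\|\hat\Theta_{s+d}-\Theta\|\le\sqrt d\,\omega/\zeta_d$. The lemma follows with $\zeta=\min(\zeta_d/\sqrt d,\epsilon_0)$. $\square$

The next lemma explains why the dwell time does not depend on the size of the uncertainty. The growth within a block is bounded independently of $a$ and $\tau$, while these parameters can make the contraction in a quiet interval as strong as desired.

**Lemma 2.** *Consider a block of Algorithm 1 on which $\|\Theta_k\|\le L$. Let $W_k=\max_{t_0\le i<k}\|w_i\|$, with $W_{t_0}=0$, and let $W=W_{t_0+H}$.*

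*(i) There is $M\ge1$, independent of $a$ and $\tau$, such that $\|z_k\|\le M(r+W_k)$ throughout the block and $\|x_{t_0+H}\|\le M(r+W)$.*

*(ii) For every $\mu\in(0,1)$ there are $a,\tau,\vartheta\in(0,1]$ and $\Gamma\ge1$ such that, if the block contains a $\vartheta$-quiet interval, then*

$$\|x_{t_0+H}\|\le\mu r+\Gamma W. \tag{4}$$

**Proof.** A plan made at time $i$ has entries of norm at most $G\|x_i\|$, where $G=2(2L)^\nu/\gamma$. Thus $\|u_k\|\le(G+1)\max_{t_0\le i\le k}\|x_i\|$, and (i) follows by induction.

For (ii), set $\tau=\mu/(\nu L^H)$ and $\Gamma=2M/\vartheta+HL^H$, with $a$ and $\vartheta$ chosen below. If $W\ge\vartheta r$, then (4) follows from (i). Otherwise $r>0$. The algorithm commutes with positive scaling, so we may assume $r=1$ and $W<\vartheta$. Then $\|z_k\|\le2M$, and all plan entries have norm at most $2GM$.

Let $[s,s+N)$ be the quiet interval and $\Theta=\Theta_s$. On this interval, $\|x_{k+1}-\Theta z_k\|\le\omega:=(2M+1)\vartheta$. Given $a$, let $\zeta$ be the constant of Lemma 1 for $2M$ and $a$, and choose $\vartheta$ so that $\omega\le a\zeta^2$.

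We claim that $\|x_k\|\le\nu\tau$ for some $k\in[t_0,s+N]$. Suppose that this does not happen before $s+N$, so that step 1 is not triggered before then. By Lemma 1, $\hat\Theta_k$ is valid and within $a$ of $\Theta$ for every $k\in[s+d,s+N)$.

At any such $k$, after the test and possible replacement in step 3, the plan has some length $j\in[1,\nu]$. Its predicted endpoint has norm at most $(\nu-j)\tau$. With $v$ its first entry,

$$\|x_{k+1}-\hat\Theta_k(x_k,v)\|\le\omega+2Ma+2La.$$

If $k+1<s+N$, we also have $\|\hat\Theta_{k+1}-\hat\Theta_k\|\le2a$. The map $\Phi$ is Lipschitz on bounded sets, and for an empty plan it does not involve the model. So the remaining plan has, at time $k+1$, a predicted endpoint of norm at most $(\nu-j)\tau+Ca$, where $C\ge1$ is independent of $a,\tau,\vartheta$.

Choose $a=\tau/C$. The plan in force at time $s+d$ then passes every later test and is carried out to its end, which comes no later than $s+N$. At that point its predicted endpoint is the state itself and has norm at most $\nu\tau$. This proves the claim.

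From the first time that $\|x_k\|\le\nu\tau$, the input is zero. Hence $\|x_{t_0+H}\|\le L^H(\nu\tau+HW)$, which gives (4). $\square$

We now prepare the converse. Let $\mathcal F$ be a compact family of controllable single-input pairs $\Theta=[A\ b]$. For a controllable pair, define $\ell=\ell(\Theta)$ and $\varphi=\varphi(\Theta)$ by

$$\ell'A^ib=0\ \ (i<n-1),\qquad \ell'A^{n-1}b=1,\qquad \varphi'=\ell'A^n.$$

These are rational functions of $\Theta$. By Ackermann's formula [16], $\varphi$ is the unique vector for which $A-b\varphi'$ is nilpotent. The matrix $\mathcal O$ with rows $\ell'A^i$, $0\le i<n$, is invertible, since $\mathcal O\,\mathcal C_n(\Theta)$ is triangular with unit diagonal. Along a trajectory of $\Theta$ with disturbances of norm at most $\epsilon$, and for arbitrary inputs,

$$\ell'x_{k+i}=\ell'A^ix_k+O(\epsilon)\ \ (i<n),\qquad \ell'x_{k+n}=\varphi'x_k+u_k+O(\epsilon). \tag{5}$$

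So $x_{2n}$ can be small only if $u_n$ is close to $-\varphi'x_n$. At time $n$, however, the controller has $n$ samples in $\mathbb R^{n+1}$, and one direction is unexplored. The next lemma shows that the required input is always sensitive to that direction, however large the earlier inputs were.

**Lemma 3.** *Let $\Theta\in\mathcal F$, $\epsilon\in[0,1]$ and $\delta\in(0,1]$. Suppose that $x_{k+1}=\Theta z_k+w_k$ and $\|w_k\|\le\epsilon$ for $k<n$, with $\|x_0\|=1$ and $\|x_n\|\ge\delta$. Let $h$ be a unit vector orthogonal to $z_0,\dots,z_{n-1}$. Then the gradient of $v\mapsto\varphi(\Theta+vh')'x_n$ at $v=0$ has norm at least $c\delta^{2n}-C\epsilon$, where $c$ and $C$ depend only on $\mathcal F$.*

**Proof.** Extend the trajectory from $x_n$ without disturbances, using $u_k=-\varphi'x_k$ for $k\ge n$. Then $z_k=0$ for $k\ge2n$.

Apply the same inputs $u_n,\dots,u_{2n-1}$ to the system $\Theta_v=\Theta+vh'$, starting from $x_n$. The final state is

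$$x^v_{2n}=\sum_{k=n}^{2n-1}A^{2n-1-k}v\,(h'z_k)+o(\|v\|).$$

By (5) for $\Theta_v$, we have $\varphi(\Theta_v)'x_n+u_n=\ell(\Theta_v)'x^v_{2n}$. The gradient, as a row vector, is therefore $\sum_{k=n}^{2n-1}(h'z_k)\,\ell'A^{2n-1-k}$. Since $\mathcal O^{-1}$ is bounded on $\mathcal F$, its norm is at least $c\max_{n\le k<2n}|h'z_k|$. It remains to prove

$$\beta:=\epsilon+\max_{n\le k<2n}|h'z_k|\ \ge\ c\delta^{2n}. \tag{6}$$

Let $\xi_k=\ell'x_k$. By (5),

$$(\xi_k,\dots,\xi_{k+n})'=Uz_k+O(\epsilon),\qquad U=\begin{bmatrix}\mathcal O&0\\ \varphi'&1\end{bmatrix}.$$

Put $(q_0,\dots,q_n)=h'U^{-1}$. This vector has norm between $c$ and $C$. Because $h'z_k=0$ for $k<n$, we get

$$\Big|\sum_{i=0}^nq_i\xi_{k+i}\Big|\le C\beta,\qquad 0\le k<2n.$$

These sums are the coefficients of $s^{2n-1},\dots,s^0$ in the product of the polynomials

$$q(s)=\sum_{i=0}^nq_is^i,\qquad \Xi(s)=\sum_{k=0}^{2n-1}\xi_ks^{2n-1-k}.$$

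The lowest $n$ coefficients of $\Xi$ are the entries of $\mathcal Ox_n$. The others are the entries of $\mathcal Ox_0+O(\epsilon)$. So all coefficients of $q\Xi$ have size at most $C(1+\|x_n\|)\le C\|x_n\|/\delta$.

For $t\in(0,1]$ and a polynomial $f=\sum f_is^i$, let $|f|_t=\max_i|f_i|t^i$. For polynomials of degree at most $2n$, we have $|fg|_t\ge c|f|_t|g|_t$ with $c$ depending only on $n$. This follows by compactness for $t=1$, and by the substitution $s\mapsto ts$ in general. Since $|q|_t\ge ct^n$ and $|\Xi|_t\ge ct^{n-1}\|x_n\|$,

$$ct^{2n-1}\|x_n\|\le|q\Xi|_t\le C\beta+Ct^{2n}\|x_n\|/\delta .$$

Taking $t$ to be a small constant multiple of $\delta$ gives $\beta\ge c\delta^{2n-1}\|x_n\|$, and hence (6). $\square$

It follows that no controller can reliably make the state small in $2n$ steps.

**Lemma 4.** *Suppose that $\mathcal F$ has positive Lebesgue measure, and let $\Theta_0=\dots=\Theta_{2n-1}=\Theta$ be uniform on $\mathcal F$. For every deterministic controller, unit vector $x_0$, $\epsilon\in(0,1]$, and fixed disturbances of norm at most $\epsilon$,*

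$$\mathbf P(\|x_{2n}\|\le\epsilon)\le C\epsilon^{1/(2n+1)},$$

*where $C$ depends only on $\mathcal F$.*

**Proof.** The uniform density on $\mathcal F$ is at most a constant times the standard Gaussian density. So we may let $\Theta$ have i.i.d. $\mathcal N(0,1)$ entries and bound $\mathbf P(\Theta\in\mathcal F,\ \|x_{2n}\|\le\epsilon)$. Put $\delta=\epsilon^{1/(2n+1)}$. We may assume that $\delta$ is smaller than a suitable constant.

If $\Theta\in\mathcal F$ and $\|x_n\|<\delta$, then (5) gives $|\varphi(\Theta)'x_0+u_0|\le C\delta$, where $u_0$ is deterministic. Uniqueness of $\varphi$ implies $\varphi([A+tbx_0'\ \ b])=\varphi(\Theta)+tx_0$. Thus the gradient of $\Theta\mapsto\varphi(\Theta)'x_0$ has norm at least $1/\|b\|\ge c$ on $\mathcal F$. By Lemma 5 in the appendix, this case has probability at most $C\delta$.

For the other case, let $\Pi_k$ be the orthogonal projection onto the span of $z_0,\dots,z_{k-1}$. The vector $z_k$ is a function of $x_0,\dots,x_k$, and $x_{k+1}$ reveals only $\Theta z_k$. By induction, given $x_0,\dots,x_k$, the matrix $\Theta\Pi_k$ is determined and $\Theta(I-\Pi_k)$ is distributed as $G(I-\Pi_k)$, with $G$ standard Gaussian.

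Choose a unit vector $h\perp z_0,\dots,z_{n-1}$ measurably. Condition on $x_0,\dots,x_n$ and on $\Theta^\perp=\Theta(I-hh')$. Then $x_n$ and $u_n$ are fixed, and $v=\Theta h\sim\mathcal N(0,I_n)$. Let $f(v)=\varphi(\Theta^\perp+vh')'x_n+u_n$.

If $\Theta\in\mathcal F$, $\|x_n\|\ge\delta$ and $\|x_{2n}\|\le\epsilon$, then (5) gives $|f(v)|\le C\epsilon$. Also, Lemma 3 gives $\|\nabla f(v)\|\ge c\delta^{2n}$, since $\epsilon=\delta^{2n+1}$ and $\delta$ is small. By Lemma 5, this case has probability at most $C\epsilon/\delta^{2n}=C\delta$. $\square$

### 4.2 Main results: The critical dwell time and the optimal regret

Our first theorem gives stability for arbitrary disturbances.

**Theorem 1 (Stabilization).** *For all $\mathcal K$, $H\ge N$ and $\lambda\in(0,1)$, there are $a,\tau,\vartheta>0$ and $C$ such that, under Assumption 1, repeating Algorithm 1 gives*

$$\|z_k\|\le C\lambda^k\|x_0\|+C\sum_{i=0}^{k-1}\lambda^{k-i}\|w_i\| \tag{7}$$

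*for all $k$, all $x_0$ and all disturbance sequences.*

**Proof.** Use Lemma 2 with $\mu=\lambda^H$. Iterating (4) gives the bound for the states at block boundaries, and Lemma 2(i) extends it to all $z_k$. $\square$

The theorem holds path by path, so the changes may depend on the state. If only boundedness is wanted, no bounds on the family or the disturbance need to be known.

**Corollary 1.** *There is one deterministic controller, depending only on $n$ and $p$, with the following property. Let the $\Theta_k$ lie in any compact family of controllable pairs with $\operatorname{rank}B=p$, let their average dwell time exceed $2n$, and let the disturbance be bounded. Then $z_k$ is bounded.*

**Proof.** For each integer $i\ge2n+1$, let design $i$ be Algorithm 1 tuned by Lemma 2 for $L=1/\gamma=H=i$, $\nu=n-p+1$ and $\mu=1/2$. Let $\Gamma_i$ be its constant in (4). In a block that starts at norm $r$, use the largest $i\le r$ with $\Gamma_i\le\sqrt r$, or $i=2n+1$ if there is none. This index is nondecreasing in $r$ and tends to infinity.

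Assumption 1 holds with $\vartheta=0$ for all large $i$. Hence, when $r$ exceeds some $r_0$, the next block starts at norm at most $r/2+\sqrt r\sup_k\|w_k\|\le r$. When $r\le r_0$, only finitely many designs can be used. The next norm is then bounded by the argument of Lemma 2(i), which needs only that the $\Theta_k$ are bounded. So the norms at block boundaries are bounded, and the same argument bounds all $z_k$. $\square$

Next, we show that one step less is not enough.

**Theorem 2 (Impossibility).** *Let $\mathcal F$ be a compact family of controllable single-input pairs with positive Lebesgue measure. There is $c_0>0$ such that the following holds for all $\Lambda\ge1$. Let $\Theta_k$ be constant on each interval $[2nj,2n(j+1))$, with values that are independent and uniform on $\Lambda\mathcal F$. Let the $w_k$ be independent of these values and i.i.d. $\mathcal N(0,\sigma^2I_n)$, with $\sigma\ge0$. Then, for every $x_0\ne0$ and every randomized controller,*

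$$\liminf_{j\to\infty}\|x_{2nj}\|^{1/j}\ge c_0\Lambda\ \ \text{almost surely},\qquad \mathbf E\|x_{2nj}\|^2\ge(c_0\Lambda)^{2j}\|x_0\|^2 .$$

**Proof.** Condition on the controller's seed. We first prove that, with $\alpha=1/(4n+2)$,

$$\mathbf P(\|x_{2n}\|\le t\Lambda\|x_0\|)\le Ct^\alpha,\qquad t\in(0,1], \tag{8}$$

where $C$ depends only on $\mathcal F$.

The rescaled vectors $z_k/(\Lambda^k\|x_0\|)$ follow a system drawn uniformly from $\mathcal F$, with disturbances $w_k/(\Lambda^{k+1}\|x_0\|)$. Let $y=\Lambda\|x_0\|/\sigma\in(0,\infty]$ and $\epsilon=\sqrt t$. By Markov's inequality, one of the first $2n$ rescaled disturbances exceeds $\epsilon$ in norm with probability at most $C/(\epsilon y)$. Conditioning on the disturbances and applying Lemma 4, we bound the left side of (8) by $Ct^\alpha+C/(\sqrt t\,y)$. This proves (8) when $y\ge t^{-3/4}$.

When $y<t^{-3/4}$, condition on everything except $w_{2n-1}$. The Gaussian density of one of its coordinates bounds the probability by $ty\le t^{1/4}\le t^\alpha$.

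The same argument applies to each later interval, conditionally on the past. In particular, $x_{2nj}\ne0$ almost surely. The variables

$$Y_j=\max\{0,\ \log(\Lambda\|x_{2nj}\|/\|x_{2n(j+1)}\|)\}$$

have uniformly exponential conditional tails. So their conditional means are at most a constant $C_*$, and their variances are bounded. The strong law for martingale differences gives $\limsup_j j^{-1}\sum_{i<j}Y_i\le C_*$ almost surely. Moreover,

$$\log\|x_{2nj}\|\ge\log\|x_0\|+j\log\Lambda-\sum_{i<j}Y_i .$$

The first claim follows with $c_0=e^{-C_*}$, and the second follows from Jensen's inequality. $\square$

We can now state the threshold for all dimensions.

**Theorem 3 (Critical Dwell Time).** *Let $n,p\ge1$.*

*(i) For every compact family of controllable pairs, there are a randomized controller and constants $q,\lambda\in(0,1)$ and $C$ such that*

$$\mathbf E\|x_k\|^q\le C\lambda^k\|x_0\|^q+C\sup_i\mathbf E\|w_i\|^q .$$

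*This holds for every deterministic sequence in the family with dwell time $2n+1$, and for all disturbances independent of the seed. If every $B$ in the family has rank $p$, a deterministic controller achieves (7) for any prescribed $\lambda$.*

*(ii) There is a compact family of controllable pairs with the following property. For every randomized controller and every $x_0\ne0$, some deterministic sequence in the family with dwell time $2n$ makes $\|x_{2nj}\|$ grow exponentially almost surely, even without disturbances.*

**Proof.** The last claim of (i) is Theorem 1 with $\nu=n-p+1$.

For the general claim we use Heymann's lemma [17]: if $(A,B)$ is controllable, then $(A+BF,Bg)$ is controllable for some matrix $F$ and vector $g$. Controllability is an open condition, and the family is compact. So there are finitely many pairs $(F_i,g_i)$, $1\le i\le m$, and constants $L,\gamma$ with two properties. For each member of the family, all the systems $[A+BF_i\ \ Bg_i]$ have norm at most $L$, and at least one of them lies in the single-input class $\mathcal K(L,\gamma,n)$.

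In each block of length $H=4n+1$, draw $i$ uniformly and apply $u_k=F_ix_k+g_i\tilde u_k$. Here $\tilde u_k$ comes from Algorithm 1 with one input and $\nu=n$, so that $N=2n+1$. The block contains $2n+1$ consecutive steps with constant dynamics. With probability at least $1/m$, they form a quiet interval for the reduced system.

Let $M$ be as in Lemma 2(i), and recall that it does not depend on $\mu$. First choose $q\in(0,1)$ with $(1-1/m)M^q\le1-1/(2m)$, and then choose $\mu$ with $\mu^q\le1/4$. By Lemma 2, the norms $r_j$ at block boundaries satisfy

$$\mathbf Er_{j+1}^q\le\Big(\frac{\mu^q}{m}+\Big(1-\frac1m\Big)M^q\Big)\mathbf Er_j^q+C\sup_i\mathbf E\|w_i\|^q .$$

The factor is at most $1-1/(4m)$. Iterating, and using Lemma 2(i) inside the blocks, proves (i).

For (ii), apply Theorem 2 with $\sigma=0$ and $c_0\Lambda>1$, and append $p-1$ zero columns to the input matrices. Fubini's theorem gives a deterministic sequence. $\square$

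**Remark 1. Interpretation of Theorem 3.** With one input, identification takes $n+1$ steps and steering to zero takes $n$ steps. Part (ii) shows that these tasks cannot be overlapped by even one step. Part (i) shows that no further step is needed to locate the change points, to reject noise, or to undo the growth that occurs while learning.

**Discussion of the scope.** The threshold is a worst case over families, and a particular family may need less time. For $p\ge2$, the family in (ii) has input matrices of rank one. We do not determine whether all families of full column rank can then be handled with fewer than $2n+1$ steps.

**Discussion of randomization.** Randomization cannot be dropped from (i) in general. Let $A$ be twice a cyclic shift and $B=e_1g'$, where $e_1$ is the first coordinate vector and $g$ is a unit vector. Against a deterministic controller, choose $g$ every $p-1$ steps to be orthogonal to the next $p-1$ inputs that it would apply if $B=0$. The state norm then doubles at every step, and the dwell time is at least $2n+1$ once $p\ge2n+2$.

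**Discussion of the gain.** The constant in (7) that results from Lemma 1 is doubly exponential in the dimension. Some exponential dependence is unavoidable even without changes [18].

Finally, we turn to performance. Let $S$ be the number of change points before $T$, and let $V=\sum_{k=1}^{T-1}\|\Theta_k-\Theta_{k-1}\|$. Algorithm 2 knows neither quantity.

**Theorem 4 (Regret).** *Take $a,\tau,\vartheta,\Gamma$ from Lemma 2 with $\mu=1/2$. Let $\Theta_k\in\mathcal K$ be a deterministic sequence satisfying Assumption 1, let the $w_k$ be i.i.d. $\mathcal N(0,I_n)$, and let $\|x_0\|\le1$. Put $W=\sqrt n+\sqrt{10\log T}$, $\rho_0=4\Gamma W$ and $\rho=C_2W$, where $C_2$ is a sufficiently large constant. Then Algorithm 2 satisfies*

$$\mathcal R_T\le C(\log T)^{5/2}\min\Big\{\sqrt{(S+1)T},\ \ \sqrt T+V^{2/5}T^{3/5}\Big\}.$$

**Proof.** Write $P_k=P(\Theta_k)$ and $K_k=K(\Theta_k)$. Completing the square with the Riccati equation gives

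$$\begin{aligned}\mathbf E[x_k'Qx_k+u_k'Ru_k]-\operatorname{tr}P_k={}&\mathbf E[(u_k-K_kx_k)'(R+B_k'P_kB_k)(u_k-K_kx_k)]\\&+\mathbf E[x_k'P_kx_k-x_{k+1}'P_kx_{k+1}].\end{aligned} \tag{9}$$

Summing over $k$, we get $\mathcal R_T\le C+C\,\mathbf EY$, where

$$Y=\sum_{k<T}\|u_k-K_kx_k\|^2+\sum_{1\le k<T}\|\Theta_k-\Theta_{k-1}\|\,\|x_k\|^2 .$$

*Large noise.* Let $W^*=\max_{k<T}\|w_k\|$. Gaussian concentration gives $\mathbf P(W^*>W)\le T^{-4}$. Probe amplitudes are at most $\rho T^{1/4}$, so Lemma 2 gives $\|z_k\|\le C(\rho T^{1/4}+W^*)$ on every path. By the Cauchy–Schwarz inequality, the event $W^*>W$ contributes at most $C$ to $\mathbf EY$. From now on we fix a noise sequence with $W^*\le W$, and expectations are over the algorithm's draws only.

*Accuracy of a probe.* Fix $\Delta\ge0$, and partition $[0,T)$ into $S_\Delta$ intervals, called segments, on each of which the $\Theta_k$ are within $\Delta$ of one another. During a probe of level $j$, we have $\|z_k\|\le C2^j\rho$.

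Suppose that the probe lies inside a segment, and let $\Theta$ be any matrix of that segment. After division by $2^j\rho$, the data satisfy the bounds in Lemma 1 with $a=1$ and $\omega=W/(2^j\rho)+C\Delta$. If $\omega\le\zeta^2$, the lemma bounds the error by $\omega/\zeta$. Otherwise the error is at most $3L\le3L\omega/\zeta^2$. So for a constant $C_1$ independent of $C_2$, and for $C_2\ge C_1$,

$$\|\tilde\Theta-\Theta\|\le2^{-j}+C_1\Delta. \tag{10}$$

*Number of alarms.* There are at most $J=1+\frac14\log_2T$ levels. Call an alarm *regular* if its probe lies inside a segment and starts with $m\ge T(C_1\Delta)^4$. Then $2^{-j}\ge(m/T)^{1/4}\ge C_1\Delta$, so the error in (10) is at most $2\cdot2^{-j}$.

The regular alarms of a segment are consecutive. Two successive ones, of levels $j'$ and then $j$, satisfy $4\cdot2^{-j}<2\cdot2^{-j}+2\cdot2^{-j'}$, which forces $j>j'$. So each segment has at most $J$ regular alarms, and at all times

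$$m\le\bar m:=1+T(C_1\Delta)^4+(J+1)S_\Delta .$$

*Model error.* Consider a time $k$ at which step 2 is executed. Let $\eta_k$ be the current value of $\eta$, and let $e_k=\|\bar\Theta-\Theta_k\|\le3L$. Let $\pi_k$ be the conditional probability that a probe starts at $k$ and raises an alarm.

Suppose that $[k,k+d)$ lies in a segment and $e_k\ge20\sqrt{\eta_k}+2C_1\Delta$. Let $j\ge0$ be the smallest integer with $10\cdot2^{-j}<e_k$. This level is allowed, because the largest allowed level $j^*$ has $2^{-j^*}<2\sqrt{\eta_k}$. It also satisfies $4^{-j}\ge ce_k^2$. If it is drawn, then (10) gives

$$\|\tilde\Theta-\bar\Theta\|\ge e_k/2-2^{-j}>4\cdot2^{-j},$$

so an alarm is raised. Thus $\pi_k\ge c\eta_ke_k^2$. Apart from at most $dS_\Delta$ times, we therefore have $e_k^2\le C(\pi_k/\eta_k+\eta_k+\Delta^2)$.

Sum over the times at which step 2 is executed. The expectation of $\sum\pi_k/\eta_k$ equals the expected sum of $1/\eta$ over all alarms. This is at most $\sum_{m\le\bar m}\sqrt{T/m}\le2\sqrt{\bar mT}$. Also $\sum\eta_k\le\sqrt{\bar mT}$. Hence

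$$\mathbf E\sum e_k^2\le C\big(\sqrt{\bar mT}+T\Delta^2+S_\Delta\big). \tag{11}$$

*Probes and recoveries.* By (4), each block of a recovery multiplies the state norm by at most $3/4$. A recovery that starts at norm $r$ thus has $\sum\|z_k\|^2\le Cr^2$. A probe of level $j$ and the recovery after it contribute at most $C4^j\rho^2$ to $Y$. The expected total over all probes is at most $C\rho^2J\,\mathbf E\sum\eta_k\le C\rho^2J\sqrt{\bar mT}$.

An emergency starts at norm at most $C\rho$, so it contributes at most $C\rho^2$. It follows a run of ordinary steps that began at norm at most $\rho_0$ and used a fixed $\bar\Theta$. The matrix $\bar A+\bar BK(\bar\Theta)$ is a contraction in the norm defined by $P(\bar\Theta)$, uniformly over $\mathcal K^+$. So there is $\epsilon_1>0$ such that, if $e_k\le\epsilon_1$ throughout the run, the state norm stays below $C(\rho_0+W)$. This is at most $\rho$ when $C_2$ is large. The number of emergencies is therefore at most $\epsilon_1^{-2}\sum e_k^2$.

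*Conclusion.* Ordinary steps contribute at most $C\rho^2(\sum e_k^2+V)$ to $Y$. Combining these bounds with (11), we obtain

$$\mathcal R_T\le C(\log T)^{5/2}\big(\sqrt{S_\Delta T}+T\Delta^2+V\big).$$

For the first bound, take $\Delta=0$ and $S_\Delta=S+1$, and use $V\le2LS$. For the second, when $V>0$, take $\Delta=(V/T)^{1/5}$. A greedy partition has $S_\Delta\le1+V/\Delta$, and $V\le2LT$ implies $V\le CV^{2/5}T^{3/5}$. $\square$

**Remark 2. Interpretation of Theorem 4.** Proposition 1 in the appendix shows that both rates are optimal up to the logarithmic factor. When the input matrices have full column rank, the theorem applies to every sequence with dwell time $2n+1$. At dwell time $2n$, Theorem 2 gives single-input families on which every controller has regret exponential in $T$, for $x_0\ne0$. Near-optimal regret therefore becomes possible at the same dwell time as stability. No lower bound on the size of the changes is needed, because a model error $e$ above the current resolution triggers alarms at a rate at least proportional to $e^2$, which is also the order of its cost.

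## 5 Illustrative example

The scalar noise-free case can be worked out by hand. Let $|A|\le L$ and $1\le B\le3$, and write $u_k=G_kx_k$. The controller observes $r_k=x_{k+1}/x_k=A+BG_k$. Two distinct gains determine $(A,B)$, and a third step sets the state to zero. Theorem 1 shows that dwell time $3$ suffices for every $L$, also with unknown change points.

Now let the dwell time be $2$ and the controller deterministic. Note that $r_1=r_0+B(G_1-G_0)$.

- If $|G_0|\le L/4$, the response $r_0=L/4$ is consistent with both $B=1$ and $B=3$. The corresponding values of $r_1$ satisfy $3r_1^{(1)}-r_1^{(3)}=2r_0$. One of them has size at least $L/8$.
- If $|G_0|>L/4$, the response $r_0=2G_0$ is consistent with $B=2\pm\beta$, where $\beta=L/(4|G_0|)$. The corresponding values satisfy $(2+\beta)r_1^--(2-\beta)r_1^+=2\beta r_0$. One of them has size at least $L/4$.

In both cases some admissible system gives $|x_2|\ge L^2|x_0|/32$. So no deterministic controller stabilizes this family at dwell time $2$ when $L\ge6$.

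## 6 Conclusion

We showed that $2n+1$ is the smallest dwell time at which every compact family of controllable linear systems with $n$ states can be stabilized without knowing the models. For input matrices of full column rank, the same dwell time allows deterministic stabilization with any decay rate, as well as near-optimal linear quadratic regret. Our results concern fully observed systems, and the gains that we prove are large. It would be useful to find the exact threshold under partial observation, and the best possible gain as a function of the dwell time.

## Appendix

### A.1 Auxiliary result

**Lemma 5.** *Let $f$ be a ratio of polynomials of degree at most $D$ on $\mathbb R^m$, and let $g\sim\mathcal N(0,I_m)$. For all $t,\beta>0$,*

$$\mathbf P\big(f\text{ is defined at }g,\ |f(g)|\le t,\ \|\nabla f(g)\|\ge\beta\big)\le Dm^{3/2}t/\beta .$$

**Proof.** On this event, $|\partial_if(g)|\ge\beta/\sqrt m$ for some $i$. Fix $i$ and all the other coordinates. A nonconstant rational function of degree at most $D$ takes each value at most $D$ times. By a change of variables, the set of values of the $i$th coordinate where $|f|\le t$ and $|\partial_if|\ge\beta/\sqrt m$ has length at most $2tD\sqrt m/\beta$. The Gaussian density is below $1/2$, and summing over $i$ gives the result. $\square$

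### A.2 Optimality of the regret rates

Lower bounds with these rates appear in [12]. We include a proof within the class $\mathcal K$, using the perturbation of Simchowitz and Foster [19].

**Proposition 1.** *Suppose that $\mathcal K$ has nonempty interior and $\|x_0\|\le1$. If $T\ge C$ and $1\le m\le cT$, then every controller has $\mathcal R_T\ge c\sqrt{mT}$ for some sequence in $\mathcal K$ with $S<m$, dwell time $\lfloor T/m\rfloor$, and $V\le Cm^{5/4}T^{-1/4}$.*

Note that $\sqrt{mT}=V^{2/5}T^{3/5}$ when $V=m^{5/4}T^{-1/4}$.

**Proof.** Take an interior point $\Theta=[A\ B]$ with $A\ne0$. Let $P=P(\Theta)$, $K=K(\Theta)$ and $F=A+BK$. Since $RK=-B'PF$, the equality $F=0$ would force $K=0$ and $A=0$. So $F\ne0$, and we can choose $D\in\mathbb R^{n\times p}$ with $D'PF\ne0$.

Let $\Theta^t=\Theta+tD[-K\ \ I_p]$. The gain $K$ gives the same closed loop for all $t$. Hence $P(\Theta^t)\preceq P$, which implies $P(\Theta^t)=P+O(t^2)$. Differentiating the identity $RK+B'P(A+BK)=0$ along $\Theta^t$ gives $(R+B'PB)\dot K=-D'PF\ne0$.

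Split $[0,T)$ into $m$ segments whose lengths differ by at most one. Use $\Theta^{\pm\epsilon}$ on the segments with independent fair signs, where $\epsilon=\kappa_0(m/T)^{1/4}$ and $\kappa_0$ is a small constant. The two optimal gains $K^\pm$ are within $C\epsilon$ of $K$ and at least $c\epsilon$ apart.

We may assume that the regret is finite. Averaging also over the signs, let $g_k=\mathbf E\|u_k-K_kx_k\|^2$ and $G=\sum_{k<T-1}g_k$. The matrices $A_k+B_kK_k=F+O(\epsilon)$ contract a common norm. Therefore, for every set $I\subseteq[0,T)$,

$$\sum_{k\in I}\mathbf E\|x_k\|^2\le C(|I|+G). \tag{12}$$

We claim that $G\ge c\epsilon^2T$, and to prove this we may suppose $G\le\epsilon^2T$. Let $\mathbf P_i^\pm$ be the law of the seed, the other signs and $x_0,\dots,x_{T-1}$, given that sign $i$ is $\pm$. Flipping this sign shifts the conditional mean of $x_{k+1}$ by $2\epsilon D(u_k-Kx_k)$ on segment $i$. By the chain rule and (12),

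$$\sum_i\mathrm{KL}(\mathbf P_i^+\|\mathbf P_i^-)\le C\epsilon^2(G+\epsilon^2T)\le C\kappa_0^4m .$$

By Pinsker's inequality, the total variation distances $d_i$ between $\mathbf P_i^+$ and $\mathbf P_i^-$ average at most $C\kappa_0^2$.

For $1\le k<T-1$ in segment $i$, the noise $w_{k-1}$ ensures that $\|(K^+-K^-)x_k\|\ge c\epsilon$ with $\mathbf P_i^+$-probability at least $1/2$. On that event, $u_k$ is at least $c\epsilon/2$ away from one of $K^\pm x_k$. Hence $g_k\ge c\epsilon^2(1/2-d_i)$, and summing proves the claim for small $\kappa_0$.

Finally, choose $\beta\in(0,1)$ with $Q\succeq\beta P(\cdot)$ on $\mathcal K$, and let $\psi_k=1-(1-\beta)^{T-1-k}$. Apply (9) to a fraction $\psi_k$ of the regret at time $k$. Bound the remaining fraction from below by $(1-\psi_k)(\beta\,\mathbf E x_k'P_kx_k-C)$. We have $\psi_k+\beta(1-\psi_k)=\psi_{k-1}$ and $\psi_{T-1}=0$, so the quadratic terms telescope except at the change points. Also $\psi_k\ge\beta$ for $k<T-1$, and $\sum_k(1-\psi_k)\le1/\beta$. Using (12) at the change points, the average regret is at least

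$$cG-C\epsilon^2(m+G)-C\ \ge\ c\sqrt{mT}.$$

Some choice of signs attains this average. $\square$

## References

[1] L. Xin, G. Chiu, and S. Sundaram. Online change points detection for linear dynamical systems with finite sample guarantees. arXiv:2311.18769, 2023.

[2] G. Battistelli, J. P. Hespanha, E. Mosca, and P. Tesi. Model-free adaptive switching control of time-varying plants. *IEEE Transactions on Automatic Control*, 58(5), 2013.

[3] D. E. Miller and M. T. Shahab. Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability. *Mathematics of Control, Signals, and Systems*, 30:19, 2018.

[4] J. Yu, V. Gupta, and A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. *IEEE Conference on Decision and Control*, 2023.

[5] A. Ch. Madhusudanarao and R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.

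[6] M. Rotulo, C. De Persis, and P. Tesi. Online learning of data-driven controllers for unknown switched linear systems. arXiv:2105.11523, 2021.

[7] J. Eising, S. Liu, S. Martínez, and J. Cortés. Data-driven mode detection and stabilization of unknown switched linear systems. arXiv:2303.11489, 2023.

[8] D. Cheng, L. Guo, Y. Lin, and Y. Wang. Stabilization of switched linear systems. *IEEE Transactions on Automatic Control*, 50(5), 2005.

[9] J. D. Simard, C. Nielsen, and D. E. Miller. Periodic adaptive stabilization of rapidly time-varying linear systems. *Mathematics of Control, Signals, and Systems*, 2019.

[10] L. Guo. Exploring the capability and limits of the feedback mechanism. arXiv:math/0305011, 2003.

[11] F. Xue and L. Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. *Communications in Information and Systems*, pages 205–224, 2001.

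[12] Y. Luo, V. Gupta, and M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772, 2021.

[13] H. J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 2022.

[14] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *Conference on Learning Theory*, 2019.

[15] D. F. Delchamps. Analytic feedback control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 29(11), 1984.

[16] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[17] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13(6), 1968.

[18] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *Conference on Learning Theory*, 2021.

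[19] M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *International Conference on Machine Learning*, 2020.
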